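\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\textnormal{E}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\Ent}{\textnormal{H}}
\newcommand{\Hb}{\textnormal{H}_{\textnormal{b}}}
\newcommand{\sA}{s_{\textnormal{A}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{An Entropy Threshold for Hiding an Unknown Source from a Hypothesis Testing Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A management unit (MU) releases a distorted version of a finite-alphabet data sequence online, and an adversary (AD) tests which of two sources produced it. We study the case in which the AD knows the two sources and the MU does not. The MU knows that the source is stationary, that its order-$k$ conditional entropy is within $Ce^{-\alpha k}$ of its entropy rate, and that its mixing coefficients obey a given superpolynomial, subexponential bound. It also knows that the source is near one of finitely many nominal Markov chains, which have positive transition probabilities and satisfy these bounds strictly. Let $h$ be the largest nominal entropy rate. The distortion budget exceeds what is needed when the nominal source is known, and is below the cost of a constant output for the nominal source of entropy rate $h$. We prove that the least worst-case Kullback-Leibler leakage over $n$ slots has growth exponent exactly $\max\{0,1-\alpha/h\}$ as the neighborhoods shrink. If $\alpha>h$, the total leakage vanishes for small neighborhoods, so ignorance of the source costs no extra distortion. If $\alpha<h$, the leakage grows polynomially throughout this distortion range, even for an offline MU. For nearly fair bits in which the influence of the past beyond lag $k$ is bounded by a small multiple of $\varrho^k$, the threshold at small Hamming distortion is $\varrho=1/\sqrt2$.
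\end{abstract}

\section{Introduction}
Meters, wearable devices and other sensors report long sequences of personal data. Often the sensitive information is the statistical law of the sequence, which may reveal an occupant, a habit or an appliance \cite{giaconi}. A privacy mechanism should then make different laws produce indistinguishable reports while changing the data little. The party that collects the reports may have far better models of the data than the device that protects them.

Li, Oechtering and G\"und\"uz \cite{li} formulated this problem for a management unit (MU) that acts online under an average distortion constraint, and an informed adversary (AD) that performs an optimal hypothesis test. Their data are independent and identically distributed (i.i.d.) according to one of two known laws. They showed that a hypothesis-unaware MU with memory achieves error exponents at least as good as those of a memoryless hypothesis-aware MU, because it can first learn the hypothesis \cite[Theorems 3 and 6]{li}. We ask how far this conclusion reaches. Real data have memory, and their law is never known exactly. \emph{Can a source that can be learned also be hidden?}

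Several related problems have been studied. Barni and Tondi \cite{barni} connect the distinguishability of manipulated memoryless sources with optimal transport. Kawamoto and Murakami \cite{kawamoto} hide a distribution by a coupling built from exact or approximate knowledge of it. Lin \emph{et al.} \cite{lin} hide summary statistics in parametric families. Ye \emph{et al.} \cite{ye1,ye2} hide selected symbols of a dependent sequence with a known law, and \cite{ye1} bounds the leakage caused by a wrong model in terms of its divergence from the true one. Our problem combines three requirements: i) the source belongs to a nonparametric class with unbounded memory; ii) one online policy must serve all sources that the MU considers possible; and iii) privacy is measured by the total divergence of the released sequence, without division by its length $n$. The last requirement matters because a zero error exponent is compatible with an almost error-free test.

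We find that the answer is decided by comparing the rate $\alpha$ at which the source's conditional entropies converge with its entropy rate $h$. Consider small neighborhoods of nominal Markov chains with positive transitions, under the mixing bound and for the distortion range specified below. The least worst-case leakage is then at most $n^{1-\alpha/h+\delta}$, and for $\alpha<h$ it is at least $n^{1-\alpha/h-\delta}$, with $\delta$ arbitrarily small (Theorem~\ref{thm:main}). The exponent does not depend on the distortion budget.

For example, take Bernoulli$(0.4)$ and Bernoulli$(0.5)$ nominal sources, small neighborhoods, and Hamming distortion. An MU that knows the nominal source needs distortion $0.05$. If the conditional entropies converge as $3^{-k}$, an unaware MU makes the leakage vanish at every distortion above $0.05$. If they are only known to converge as $2^{-k/2}$, every MU leaks about $\sqrt n$ nats or more, even at distortion $0.49$.

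This is not the rate that learning suggests. Fitting an order-$k$ model costs roughly $e^{hk}+ne^{-\alpha k}$ nats. The minimum of this expression is of order $n^{h/(h+\alpha)}$ and diverges for every $\alpha$. Our policy removes the first term by an exact symmetry, so that estimation errors affect the distortion alone.

The symmetry comes from the sequential ranks of online conformal prediction \cite{vovk} and the partial exchangeability of Markov chains \cite{diaconis}. Similar uses of sufficiency appear in universal simulation \cite{merhav} and steganography \cite{ryabko}, where the aim is to preserve an unknown law. The length $(\log n)/h$ is classical in the study of recurrence times and of block-law estimation \cite{ornstein,marton}. Our lower bounds hide a random key in the source and let the AD correlate the release with it, as in tracing attacks \cite{dwork} and text watermarks \cite{kirchenbauer,kuditipudi}. To our knowledge, the threshold and the matching leakage bounds are new.

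Capital letters denote random variables and calligraphic letters denote sets. We write $X_t^k=(X_t,\dots,X_k)$ and $X^k=X_1^k$. Logarithms are natural unless a base is shown. We use $\D(\cdot\|\cdot)$ for Kullback-Leibler divergence, $\|P-Q\|=\sup_{\cA}|P(\cA)-Q(\cA)|$ for total variation distance, and $\Hb$ for the binary entropy function.

\section{System Model}
The data alphabet $\cX$ and the observation alphabet $\cY$ are finite, with $|\cX|\ge2$. The distortion measure is normalized so that $d:\cX\times\cY\to[0,1]$. A \emph{source} is the law $\nu$ of a stationary process $\{X_i\}_{i\in\mathbb Z}$, and $\nu^k$ is the law of $X^k$. Define
\begin{gather*}
\Ent_k(\nu)\triangleq\Ent(X_{k+1}|X^k),\qquad
\Ent(\nu)\triangleq\lim_{k\to\infty}\Ent_k(\nu),\qquad
\Delta_k(\nu)\triangleq\Ent_k(\nu)-\Ent(\nu),\\
\beta_g(\nu)\triangleq\E\big\|p_{X_{g+1}^\infty|X_{-\infty}^0}-p_{X_{g+1}^\infty}\big\|.
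\end{gather*}
Thus $\Delta_k$ is the predictive information lost by remembering only $k$ symbols, and $\beta_g$ is the usual $\beta$-mixing coefficient across a gap of $g$ symbols. Suppose that finite-valued variables $A$ and $B$ are determined on opposite sides of such a gap. Their joint law is then within $\beta_g$ of the product of their laws. By maximal coupling, there is a copy $B'$ of $B$, independent of $A$, with $\Pr(B\ne B')\le\beta_g$.

Fix $\alpha,C>0$ and a positive non-increasing function $\psi$ such that $g^a\psi(g)\to0$ and $e^{ag}\psi(g)\to\infty$ for every $a>0$. An example is $\psi(g)=Ce^{-\sqrt g}$. The model class is
\begin{equation}
\cM\triangleq\left\{\nu\;\middle|\;\Delta_k(\nu)\le Ce^{-\alpha k},\ \beta_g(\nu)\le\psi(g)\textnormal{ for all }k,g\ge0\right\}.
\label{eq:class}
\end{equation}
We call a source \emph{regular} if it is a finite-order Markov chain with positive transition probabilities and satisfies every inequality in (\ref{eq:class}) strictly. Every i.i.d.\ source with full support is regular. Every Markov chain with positive transitions is regular once $C$ and $\psi$ are multiplied by a large enough constant.

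Given a set $\cS\subseteq\cM$ of nominal sources and $\eta>0$, the uncertainty set is
\begin{equation*}
\cS_\eta\triangleq\left\{\nu\in\cM\;\middle|\;\big\|\nu^{\lceil1/\eta\rceil}-\mu^{\lceil1/\eta\rceil}\big\|\le\eta\textnormal{ for some }\mu\in\cS\right\}.
\end{equation*}
When $\cS$ consists of two i.i.d.\ sources, this is the model of \cite{li} with a small allowance for model error.

An \emph{online policy} over $n$ slots is a channel of the form $\rho(y^n|x^n)=\prod_i\rho_i(y_i|x^i,y^{i-1})$. An \emph{offline policy} is an arbitrary channel from $\cX^n$ to $\cY^n$. We write $\nu\rho$ for the resulting law of $Y^n$, and
\begin{equation*}
\bar d(\nu,\rho)\triangleq\E\Big[\frac1n\sum_{i=1}^nd(X_i,Y_i)\Big].
\end{equation*}
A policy is \emph{$s$-feasible on $\mathcal U$} if $\bar d(\nu,\rho)\le s$ for every $\nu\in\mathcal U$. The AD knows the policy and the two sources to be tested. The optimal leakage of a hypothesis-unaware MU is
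\begin{equation}
\Lambda_n(s,\mathcal U)\triangleq\inf_\rho\ \sup_{\nu,\nu'\in\mathcal U}\D(\nu\rho\|\nu'\rho),
\end{equation}
where the infimum is over online policies that are $s$-feasible on $\mathcal U$. The leakage is related to the AD's errors by Pinsker's inequality and by the data processing bound
\begin{equation}
\D(P\|Q)\ge P(\cA)\log\frac1{Q(\cA)}-\log2.
\label{eq:test}
\end{equation}

Two distortion levels delimit the problem. The \emph{hypothesis-aware distortion} $\sA(\cS)$ is the infimum of the numbers $s$ with the following property. For every $\delta>0$ there are arbitrarily large $b$, a pmf $Q$ on $\cY^b$, and online $b$-slot policies $\{\gamma_\mu\}_{\mu\in\cS}$ such that
\begin{equation*}
\bar d(\mu,\gamma_\mu)\le s,\qquad\|\mu\gamma_\mu-Q\|\le\delta\qquad\textnormal{for all }\mu\in\cS.
\end{equation*}
By Pinsker's inequality, no online MU achieves vanishing leakage below $\sA(\cS)$, even if it is told the source. For two i.i.d.\ sources, averaging the joint laws of $(X_i,Y_i)$ over $i$ shows that $\sA$ is the least $s$ at which two single-letter channels of distortion at most $s$ have a common output law. The second level is the distortion of the best constant output,
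\begin{equation*}
s_0(\mu)\triangleq\min_{y\in\cY}\E_\mu[d(X_1,y)].
\end{equation*}

\section{Privacy-Preserving Data Management for an Unknown Source}
In this section we construct a policy that first produces a draft of each output block and then corrects it. The correction treats the draft as a random member of a pool of comparable drafts, which includes the draft itself.

\subsection{Online Correction of a Block}
The first lemma uses the coupling that keeps two sequences equal for as long as causality permits; compare the treatment of causal total variation in \cite{beiglbock}. We need its dependence on the input law to be causal as well.

\begin{lemma}
\label{lem:correct}
Fix a pmf $Q$ on $\cY^b$. For each pmf $P$ on $\cY^b$ there is a randomized online map $T_P$ from $Z^b$ to $Y^b$ with the following properties. Its first $i$ steps depend on $P$ only through the law of the first $i$ coordinates. If $Z^b\sim P$, then $Y^b\sim Q$ and $\Pr(Y^b\ne Z^b)\le2\|P-Q\|^{1/2}$.
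\end{lemma}

\begin{IEEEproof}
Put $a(\emptyset)=1$ and $a(y^i)=\min\{a(y^{i-1})P(y_i|y^{i-1}),Q(y^i)\}$. The map starts in a copying state. In this state, at step $i$, it outputs $z_i$ and keeps copying with probability $a(z^i)/[a(z^{i-1})P(z_i|z^{i-1})]$. Otherwise, at this step and at all later steps, it draws $y_i$ with probability proportional to $Q(y^i)-a(y^i)$. The stated dependence on $P$ is immediate.

Let $Z^b\sim P$. By induction, the probability of copying through step $i$ with output $y^i$ is $a(y^i)$. If $Y^{i-1}$ has its $Q$-marginal law, then the probability of the prefix $y^{i-1}$ with no copying at step $i$ is $\sum_{y_i}[Q(y^i)-a(y^i)]$. Hence $Y^i$ also has its $Q$-marginal law.

The recursion gives $a(y^b)=P(y^b)\min_{0\le i\le b}Q(y^i)/P(y^i)$ when $P(y^b)>0$. For $t\in(0,1]$, let $\cA$ be the event that $Q(y^i)\le(1-t)P(y^i)$ for some $i$. Splitting $\cA$ according to the first such $i$ gives $Q(\cA)\le(1-t)P(\cA)$, and so $P(\cA)\le\|P-Q\|/t$. Copying therefore stops with probability at most $t+\|P-Q\|/t$. Optimizing over $t$ completes the proof.
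\end{IEEEproof}

\subsection{Exact Privacy from Pooling}
Consider i.i.d.\ rows $(U_{i,1},A_{i,1},\dots,A_{i,m})$, $i=1,2,\dots$, of finite-valued variables. Each \emph{context} $U_{i,j+1}$ is a fixed function of the preceding context $U_{i,j}$ and the \emph{item} $A_{i,j}$. Suppose that the law of a row has the form
\begin{equation}
p(u_1)\prod_{j=1}^mp(a_j|u_j).
\label{eq:row}
\end{equation}
Each item determines a \emph{draft} $Z_{i,j}\in\cY^b$. Let $\hat P_{i,j}$ be the empirical law of the \emph{pool}
\begin{equation}
\left(Z_{i',j}\;:\;i'\le i,\ U_{i',j}=U_{i,j}\right).
\label{eq:pool}
\end{equation}
Let $Y_{i,j}$ be obtained by applying $T_{\hat P_{i,j}}$ to $Z_{i,j}$ with fresh randomness.

\begin{lemma}
\label{lem:pool}
For every law of the form (\ref{eq:row}), the blocks $Y_{i,j}$ are i.i.d.\ with law $Q$.
\end{lemma}

\begin{IEEEproof}
Let $S_i$ be the table that counts, for each $(j,u,a)$, the rows $i'\le i$ with $(U_{i',j},A_{i',j})=(u,a)$. By (\ref{eq:row}), the first $i$ rows are conditionally uniform, given $S_i$, on the arrays with these counts.

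Such an array can be generated column by column. First arrange the initial contexts uniformly. In column $j$, for each $u$, arrange the prescribed multiset of items uniformly among the rows with context $u$. The number of choices at each stage depends only on $S_i$, so the resulting array is uniform. Consequently, given $S_i$, $U_{i,1}$, and the earlier items and outputs of row $i$, the draft $Z_{i,j}$ has law $\hat P_{i,j}$. By Lemma~\ref{lem:correct}, the outputs of row $i$ have law $Q^{\otimes m}$ given $S_i$.

Assume inductively that the outputs of the first $i-1$ rows are i.i.d.\ with law $Q$ and independent of $S_{i-1}$. They are then independent of $S_{i-1}$ and row $i$ jointly, and hence of $S_i$ and the outputs of row $i$ jointly. The preceding paragraph now gives the same statement for $i$.
\end{IEEEproof}

\subsection{Hypothesis-Unaware Policy with Memory}
The following theorem allows any set of nominal sources, finite or infinite. Its privacy guarantee covers the whole of $\cM$.

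\begin{theorem}
\label{thm:upper}
Let $\cS\subseteq\cM$, $r>\sup_{\mu\in\cS}\Ent(\mu)$ and $s>\sA(\cS)$. There are $\eta>0$ and $C'<\infty$ such that, for all large $n$, some online policy $\rho$ is $s$-feasible on $\cS_\eta$ and satisfies
\begin{equation*}
\sup_{\nu,\nu'\in\cM}\D(\nu\rho\|\nu'\rho)\le C'n^{1-\alpha/r}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
\emph{Parameters.} Choose $s'>\sA(\cS)$ and $\omega\in(0,1)$ with $s'+6\omega\le s$. Choose $g$ with $2\psi(g)^{1/2}\le\omega$. For a pmf $P$ on $\cX^b$ and an online $b$-slot policy $W$, put
\begin{equation*}
\Phi(P,W)\triangleq\bar d(P,W)+2\|PW-Q\|^{1/2}.
\end{equation*}
By the definition of $\sA$, we can fix $b\ge g/\omega$ and $Q$ so that $\min_W\Phi(\mu^b,W)\le s'+\omega$ for all $\mu\in\cS$. We have
\begin{equation}
|\Phi(P,W)-\Phi(P',W)|\le3\|P-P'\|^{1/2}.
\label{eq:cont}
\end{equation}
On $\cM$ we also have $|\Ent(\nu)-\Ent(\mu)|\le|\Ent_k(\nu)-\Ent_k(\mu)|+Ce^{-\alpha k}$ for every $k$. We can therefore fix $\eta>0$ and $0<r_1<r_2<r$ such that
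\begin{equation}
\min_W\Phi(\nu^b,W)\le s'+2\omega,\qquad\Ent(\nu)\le r_1\qquad\textnormal{for all }\nu\in\cS_\eta.
\label{eq:near}
\end{equation}
Set $\zeta=(1-r_2/r)/2$, $K=\lceil(\log n)/r\rceil$, $m=\lceil n^\zeta\rceil$ and $G=\lceil n^{\zeta/2}\rceil$. In a \emph{silent} slot the MU outputs a fixed symbol.

\emph{Learning phase.} The first $\lceil\sqrt n\rceil$ slots are silent. The MU computes the empirical law $\hat\nu$ of the length-$b$ substrings of these data. It selects an online policy $W$ that minimizes $\Phi(\hat\nu,W)$.

\emph{Privacy-preserving phase.} The remaining time is divided into $N=\Theta(n^{1-\zeta})$ rows, each preceded by $G$ silent slots. Leftover slots are silent. A row consists of $K$ silent slots followed by $m$ frames of length $g+b$. The context $U_{i,j}$ of frame $j$ in row $i$ consists of the $K$ data symbols just before it. The first $g$ slots of the frame are silent. Its last $b$ data symbols are passed through $W$ to produce the draft $Z_{i,j}$. The MU releases the result of applying $T_{\hat P_{i,j}}$ to this draft, with the pool (\ref{eq:pool}).

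Call this policy $\rho_0$. It is online: at step $t$ of a block, the MU knows the first $t$ symbols of every draft in the pool, and by Lemma~\ref{lem:correct} it needs nothing more. Let $Q^*$ be the law on $\cY^n$ with the fixed symbol in all silent slots and independent $Q$-blocks elsewhere. The final policy $\rho$ runs $\rho_0$ with probability $1-\omega$. With probability $\omega$ it ignores the data and outputs a sample of $Q^*$.

\emph{Leakage.} Let $\nu\in\cM$. Define a reference law for the learning data and the rows by making them independent, and by giving each row the law of the order-$K$ Markov approximation of $\nu$. Condition on the learning data, and take an item to be a frame together with its draft. Under the reference law the rows then have the form (\ref{eq:row}). By Lemma~\ref{lem:pool}, the output law of $\rho_0$ under the reference law is exactly $Q^*$.

The divergence of one true row from its Markov approximation is at most $m(g+b)\Delta_K(\nu)$. Let $B$ be the data of a row, $A$ the learning data and all earlier rows, and $B'$ the independent copy described in Section II. For large $n$, Fano's inequality gives
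\begin{equation*}
\textnormal{I}(A;B)\le\Ent(B|B')\le\Hb(\psi(G))+\psi(G)\,n\log|\cX|.
\end{equation*}
This bound decays faster than every power of $n$. The chain rule, data processing and convexity now yield, for all large $n$ and uniformly on $\cM$,
\begin{equation}
\D(\nu\rho\|Q^*)\le\D(\nu\rho_0\|Q^*)\le n\Delta_K(\nu)+o(n^{1-\alpha/r})\le2Cn^{1-\alpha/r}.
\label{eq:radius}
\end{equation}

Let $f$ and $f'$ be the densities of $\nu\rho$ and $\nu'\rho$ with respect to $Q^*$. Then $f'\ge\omega$. The inequality $fv\le f\log f-f+e^v$, with $v=-\log f'$, gives
\begin{align*}
\D(\nu\rho\|\nu'\rho)&\le2\D(\nu\rho\|Q^*)+\E_{Q^*}\frac{(f'-1)^2}{f'}\\
&\le2\D(\nu\rho\|Q^*)+\frac4\omega\E_{Q^*}\big(\sqrt{f'}-1\big)^2.
\end{align*}
The last expectation is at most $\D(\nu'\rho\|Q^*)$. The leakage bound follows from (\ref{eq:radius}).

\emph{Distortion.} All $o(1)$ terms below are uniform over $\nu\in\cS_\eta$. We first show that most contexts lie in a small set. Choose $k$ and $\xi\in(0,1)$ such that $Ce^{-\alpha k}-\log(1-\xi)\le(r_2-r_1)/2$. Let $q$ be the pmf on $\cX^K$ with $k$ uniform initial symbols and transitions $(1-\xi)\nu(x|v)+\xi/|\cX|$, $v\in\cX^k$. Under $\nu$, the variable $-K^{-1}\log q(X^K)$ has mean at most $(r_1+r_2)/2+o(1)$. Its variance is $o(1)$, because its summands are bounded and $\beta_g\le\psi(g)$. Hence $\mathcal T=\{u:q(u)\ge e^{-r_2K}\}$ satisfies
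\begin{equation*}
\nu^K(\mathcal T)=1-o(1),\qquad|\mathcal T|\le e^{r_2K}=O(n^{1-2\zeta}).
\end{equation*}
Let $L_{i,j}$ be the size of the pool (\ref{eq:pool}). Successive visits to one context in one column have pool sizes $1,2,\dots$. For each $j$, therefore,
\begin{equation}
\frac1N\sum_{i=1}^N\E\frac1{L_{i,j}}\le\nu^K(\mathcal T^c)+\frac{|\mathcal T|(1+\log N)}N=o(1).
\label{eq:sizes}
\end{equation}

At a total variation cost of $N\psi(G)=o(1)$, we may treat the learning data and the rows as independent, each with its true law. Condition on $W$ and fix $j$. The pairs $(U_{i,j},Z_{i,j})$ are then i.i.d.\ in $i$. Let $P_u$ be the law of a draft given context $u$. The gap of $g$ symbols gives $\E\|P_{U_{i,j}}-\nu^bW\|\le\psi(g)$.

Given the contexts in column $j$, the members of a pool are i.i.d. Its empirical law is thus within $(|\cY|^b/L_{i,j})^{1/2}$ of $P_{U_{i,j}}$ in expectation. Moreover, $Z_{i,j}$ has law $\hat P_{i,j}$ given $\hat P_{i,j}$. Lemma~\ref{lem:correct}, (\ref{eq:sizes}) and Jensen's inequality imply
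\begin{equation*}
\frac1N\sum_{i=1}^N\Pr(Y_{i,j}\ne Z_{i,j}\,|\,W)\le2\|\nu^bW-Q\|^{1/2}+2\psi(g)^{1/2}+o(1).
\end{equation*}
The silent slots form a fraction at most $\omega+o(1)$ of the horizon. It follows that
\begin{equation*}
\bar d(\nu,\rho_0)\le\E[\Phi(\nu^b,W)]+2\omega+o(1).
\end{equation*}
Mixing and Chebyshev's inequality give $\E\|\hat\nu-\nu^b\|=o(1)$. By (\ref{eq:cont}) and (\ref{eq:near}), we then have $\E[\Phi(\nu^b,W)]\le s'+2\omega+o(1)$. Thus $\bar d(\nu,\rho)\le s'+5\omega+o(1)\le s$ for large $n$.
\end{IEEEproof}

\begin{remark}
The number of contexts does not appear in (\ref{eq:radius}). A poorly populated pool increases the distortion, but Lemma~\ref{lem:pool} remains exact. The MU can therefore use a context length close to $(\log n)/\Ent(\nu)$, beyond which typical contexts cease to recur.
\end{remark}

\section{Privacy Leakage to an Informed Adversary}
We now show that no policy can hide the memory that lies beyond this length.

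\subsection{Adversarial Neyman-Pearson Test}
\begin{theorem}
\label{thm:lower}
Let $\mu$ be regular, with $h=\Ent(\mu)>\alpha$. Let $0\le s<s_0(\mu)$, $\varepsilon\in(s/s_0(\mu),1)$ and $\eta,\delta>0$. The following holds for all large $n$. For every online or offline policy $\rho$ that is $s$-feasible on $\{\mu\}_\eta$, and every pmf $Q$ on $\cY^n$, there are $\nu\in\{\mu\}_\eta$ and $\cA\subseteq\cY^n$ such that
\begin{equation*}
\nu\rho(\cA)\ge1-\varepsilon,\qquad Q(\cA)\le\exp\big(-n^{1-\alpha/h-\delta}\big).
\end{equation*}
\end{theorem}

The source $\nu$ will favor the words of a random dictionary. The words look like ordinary output of $\mu$, so the MU cannot single them out. The AD knows the dictionary and counts the words that appear, approximately, in the release.

We first fix the constants. Let $\mu$ have order $k_0$ and transition probabilities in $[\lambda,1-\lambda]$, where $\lambda>0$. With $B=\lambda^{-k_0}$, every string $z$ satisfies $\mu(z|\textnormal{past})\le B\mu(z)$ for every past. Choose $s/\varepsilon<s_1<s_2<s_0(\mu)$. We say that $w\in\cX^\ell$ is \emph{close} to $y\in\cY^\ell$ if $\sum_id(w_i,y_i)\le s_2\ell$. For fixed $y$, this sum has mean at least $s_0(\mu)\ell$ under $\mu$. Its Doob martingale has bounded differences, since $\mu$ forgets its initial state exponentially fast. Azuma's inequality gives $c_0>0$ such that
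\begin{equation}
\mu^\ell\{w:w\textnormal{ is close to }y\}\le e^{-c_0\ell}\qquad\textnormal{for all }\ell\textnormal{ and }y\in\cY^\ell.
\label{eq:close}
\end{equation}
Fix an integer $A\ge2$ with $c_0A\ge2h+1$. Fix $0<c<\min\{\alpha/4,(h-\alpha)/8\}$ so small that $(\alpha+6c)/(h-2c)<\alpha/h+\delta$. Fix $\theta\in(0,1)$ with $(1-\theta)^A\ge e^{-c}$. Set
\begin{equation*}
K=\Big\lceil\frac{\log n}{h-2c}\Big\rceil,\qquad\ell=AK,\qquad M=e^{(h-\alpha-3c)K}.
\end{equation*}

A word $w\in\cX^\ell$ is \emph{typical} if each of its substrings $z$ satisfies
\begin{equation}
e^{-h|z|-cK}\le\mu(z)\le e^{-h|z|+cK}.
\label{eq:typical}
\end{equation}
Up to a bounded term, $\log\mu(z)$ is a difference of partial sums of log transition probabilities. By the ergodic theorem, the typical words have probability $1-o(1)$.

Form a dictionary $\cD$ by including each typical word $w$ independently with probability $M\mu(w)<1$. A \emph{window} is a substring of length $K$. Let $\cF$ be the set of nonterminal windows of the words in $\cD$. For $u\in\cF$, let $f(u)$ be the symbol that follows the first nonterminal occurrence of $u$ in $\cD$, with the words in lexicographic order. Define the stationary order-$K$ Markov chain $\nu_\cD$ by
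\begin{equation}
\nu_\cD(x|u)=\begin{cases}(1-\theta)\mathbf 1\{x=f(u)\}+\theta\mu(x|u),&u\in\cF,\\ \mu(x|u),&u\notin\cF.\end{cases}
\label{eq:kernel}
\end{equation}
Its transition probabilities lie in $[\theta\lambda,1-\theta\lambda]$ for every $n$.

\begin{lemma}
\label{lem:source}
There are a constant $\kappa>0$ and a set of dictionaries of probability $1-o(1)$, called sparse, such that the following hold for large $n$, uniformly over sparse $\cD$:
\begin{enumerate}
\item[(a)] $\|\nu_\cD^{\ell+8K}-\mu^{\ell+8K}\|\le e^{-\kappa K}$;
\item[(b)] $\beta_g(\nu_\cD)\le e^{-\kappa g/12}$ for $g\ge3K$;
\item[(c)] $\nu_\cD^K(\cF)=o(e^{-\alpha K})$;
\item[(d)] $\nu_\cD\in\cM$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Parts (a) and (d) place $\nu_\cD$ in $\{\mu\}_\eta$ for large $n$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
All estimates below are uniform in $\rho$ and $Q$. Divide the horizon into $N=\lfloor n/\ell\rfloor$ consecutive \emph{stretches} of length $\ell$ and a remainder. Let $T(\cD,y^n)$ be the number of words of $\cD$ that are close to at least one stretch of $y^n$. The AD uses
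\begin{equation*}
\cA_\cD=\{y^n:T(\cD,y^n)\ge\tau\},\qquad\tau=\big\lceil ne^{-(\alpha+6c)K}\big\rceil.
\end{equation*}
By the choice of $c$, we have $\tau\to\infty$ and $\tau\ge n^{1-\alpha/h-\delta}$ for large $n$.

\emph{Type II error.} For fixed $y^n$, the count $T$ is a sum of independent indicators. By (\ref{eq:close}), its mean is at most $MNe^{-c_0\ell}\le e^{-K}$. Therefore $\E[Q(\cA_\cD)]\le e^{-K\tau}$. With probability $1-o(1)$ over $\cD$,
\begin{equation}
Q(\cA_\cD)\le e^{-\tau}.
\label{eq:typeII}
\end{equation}

\emph{Available stretches.} Call a stretch of $x^n$ \emph{available} if it is typical, none of its windows is in $\cF$, and none of its windows occurs at any other position of $x^n$. We claim that, for sparse $\cD$, each stretch is available with $\nu_\cD$-probability $1-o(1)$.

The first two conditions follow from Lemma~\ref{lem:source}(a) and (c). For the third, extend the stretch by $4K$ symbols on each side. Under $\mu$, two specified windows coincide with probability at most $(1-\lambda)^K$. By (a), the extended stretch has no repeated window with probability $1-o(1)$. Every other window is separated from the stretch by at least $3K$ symbols. Consider these windows on one side at a time. By (a) and (b), at a cost of $o(1)$ we may replace the stretch by an independent sample of $\mu^\ell$. The probability that this sample is typical and contains one of $n$ given windows is at most $\ell ne^{-(h-c)K}\le\ell e^{-cK}$. This proves the claim.

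Let $\cG(\cD,x^n,y^n)$ be the set of words that form an available stretch of $x^n$ and are close to the corresponding stretch of $y^n$. Different available stretches carry different words. For sparse $\cD$, feasibility and Markov's inequality show that the empirical distortion is at most $s_1$ with probability at least $1-s/s_1$. On this event at most $s_1n/(s_2\ell)$ stretches fail to be close. With $a=(1-s_1/s_2)/2$, we obtain
\begin{equation}
\Pr(|\cG|\ge aN\,|\,\cD)\ge1-s/s_1-o(1).
\label{eq:many}
\end{equation}

\emph{Inserting a word.} From now on, draw the first $K$ data symbols from $\mu^K$ and continue with (\ref{eq:kernel}). For sparse $\cD$ this changes all probabilities by $o(1)$, by Lemma~\ref{lem:source}(a). Let $P(\cD,x^n,y^n)$ be the resulting joint pmf, over all dictionaries.

Take $w\in\cG(\cD,x^n,y^n)$. Then $w\notin\cD$. Adding $w$ to $\cD$ changes (\ref{eq:kernel}) only at the nonterminal windows of $w$. The sequence $x^n$ visits each of them once, and each time continues as $w$ does. The factor $\rho(y^n|x^n)$ does not involve the dictionary. Hence, by (\ref{eq:typical}),
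\begin{align}
P(\cD\cup\{w\},x^n,y^n)&\ge M\mu(w)\cdot(1-\theta)^\ell\frac{\mu(w^K)}{\mu(w)}\cdot P(\cD,x^n,y^n)\notag\\
&\ge e^{-(\alpha+5c)K}P(\cD,x^n,y^n).
\label{eq:insert}
\end{align}
Moreover, $T(\cD\cup\{w\},y^n)=T(\cD,y^n)+1$, and $w$ is one of the words counted on the left. For fixed $(x^n,y^n)$, a dictionary $\cD'$ therefore arises from at most $T(\cD',y^n)$ such pairs $(\cD,w)$. Summing (\ref{eq:insert}), as in the Mecke formula \cite{last}, gives
\begin{equation*}
e^{-(\alpha+5c)K}\,\E\Big[\frac{|\cG|}{T+1}\Big]\le\sum_{\cD,x^n,y^n}\ \sum_{w\in\cG}\frac{P(\cD\cup\{w\},x^n,y^n)}{T(\cD\cup\{w\},y^n)}\le1.
\end{equation*}
It follows that
\begin{equation}
\Pr(|\cG|\ge aN,\ T<\tau)\le\frac{\tau e^{(\alpha+5c)K}}{aN}=O(\ell e^{-cK})=o(1).
\label{eq:few}
\end{equation}

By Markov's inequality, there is a sparse $\cD$ that satisfies (\ref{eq:typeII}) and for which the event in (\ref{eq:few}) has conditional probability $o(1)$. By (\ref{eq:many}), this dictionary satisfies
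\begin{equation*}
\nu_\cD\rho(\cA_\cD)\ge1-s/s_1-o(1)\ge1-\varepsilon
\end{equation*}
for large $n$.
\end{IEEEproof}

\begin{remark}
The restriction $\varepsilon>s/s_0(\mu)$ enters only through Markov's inequality for the distortion. Suppose instead that the empirical distortion must be at most $s$ with probability tending to one, uniformly on $\{\mu\}_\eta$. Then the same proof works for every $\varepsilon\in(0,1)$.
\end{remark}

\subsection{Optimal Privacy Performance}
The two bounds have the same exponent.

\begin{theorem}
\label{thm:main}
Let $\cS$ be a finite set of regular sources, let $\mu^*\in\cS$ have the largest entropy rate $h$, and let $\sA(\cS)<s<s_0(\mu^*)$. For every $\delta>0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and all large $n$,
\begin{align}
\Lambda_n(s,\cS_\eta)&\le n^{1-\alpha/h+\delta}&&\textnormal{for the given }\alpha>0,\label{eq:mainup}\\
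\Lambda_n(s,\cS_\eta)&\ge n^{1-\alpha/h-\delta}&&\textnormal{if }\alpha<h.\label{eq:mainlow}
\end{align}
The lower bound also holds for offline policies. In particular,
\begin{equation*}
\lim_{\eta\to0}\limsup_{n\to\infty}\frac{\log(1+\Lambda_n(s,\cS_\eta))}{\log n}=\max\Big\{0,1-\frac\alpha h\Big\},
\end{equation*}
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{IEEEproof}
For (\ref{eq:mainup}), apply Theorem~\ref{thm:upper} with $r>h$ so close to $h$ that $\alpha/r>\alpha/h-\delta$. For (\ref{eq:mainlow}), apply Theorem~\ref{thm:lower} to $\mu^*$, with $\delta/2$ in place of $\delta$ and with $Q=\mu'\rho$ for any $\mu'\in\cS$. Then use (\ref{eq:test}). Here we may assume $\delta<1-\alpha/h$.
\end{IEEEproof}

The same bounds determine the error probabilities of the AD.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $\delta>0$ and let $\eta$ be sufficiently small.
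\begin{enumerate}
\item[(a)] If $\alpha>h$, there are online policies, $s$-feasible on $\cS_\eta$, for which the two error probabilities of any test between any two sources in $\cM$ sum to at least $1-o(1)$. The minimal Bayesian error probability tends to the smaller prior probability.
\item[(b)] If $\alpha<h$ and $\varepsilon\in(s/s_0(\mu^*),1)$, consider the least type II error probability over all pairs in $\cS_\eta$ and all tests with type I error probability at most $\varepsilon$. For large $n$, its supremum over $s$-feasible online policies lies between $\exp(-n^{1-\alpha/h+\delta})$ and $\exp(-n^{1-\alpha/h-\delta})$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Part (a) follows from Theorem~\ref{thm:upper} with $h<r<\alpha$ and Pinsker's inequality. In (b), the lower bound follows from (\ref{eq:test}) and (\ref{eq:mainup}) with $\delta/2$. The upper bound is Theorem~\ref{thm:lower}.
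\end{IEEEproof}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, $\Lambda_n/n\to0$ for every $\alpha>0$. Learning thus suffices at the level of error exponents, as it does in \cite{li}. The threshold at $\alpha=h$ appears only when the leakage is left unnormalized.
\end{remark}

\section{Application to Nearly Fair Binary Data}
The sources (\ref{eq:kernel}) depart from the nominal law rarely but strongly. We now show that, at small distortion, the same threshold governs sources whose dependence is uniformly weak.

Let $\cX=\cY=\{-1,1\}$, with Hamming distortion. For $0<\varrho<1$ and $0<\eta\le1/4$, let $\mathcal W(\varrho,\eta)$ consist of the stationary sources with
\begin{equation*}
\big|\nu(1|x)-\tfrac12\big|\le\eta,\qquad|\nu(1|x)-\nu(1|x')|\le\eta\varrho^k
\end{equation*}
for all $k\ge0$ and all infinite pasts $x,x'$ that agree in their last $k$ symbols.

\begin{theorem}
\label{thm:binary}
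Let $\chi=\log_2(2\varrho^2)$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $s>\eta$, then $\Lambda_n(s,\mathcal W(\varrho,\eta))\le n^{\chi+\delta}$ for all large $n$. In particular, the leakage vanishes if $\varrho<1/\sqrt2$.
\item[(b)] If $\varrho>1/\sqrt2$, there is $s^*>0$, depending only on $\varrho$ and $\delta$, with the following property. For every $\eta\in(0,1/4]$ and $s\le s^*$, we have $\Lambda_n(s,\mathcal W(\varrho,\eta))\ge n^{\chi-\delta}$ for all large $n$. This also holds for offline policies.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $\alpha=2\log(1/\varrho)$, so that $\chi=1-\alpha/\log2$.

(a) Bounding Kullback-Leibler divergence by chi-square divergence gives $\Delta_k\le\frac{16}3\eta^2\varrho^{2k}\le e^{-\alpha k}$. To bound the mixing coefficients, couple the futures of two pasts maximally, one symbol at a time, as in \cite{bressaud}. From the start or from a disagreement, the next disagreement occurs $k+1$ steps later with probability at most $\eta\varrho^k$. It never occurs with probability at least $\prod_k(1-\eta\varrho^k)>0$. The time of the last disagreement therefore has an exponential tail, uniformly over the class. Thus $\mathcal W(\varrho,\eta)\subseteq\cM$ with $C=1$ and with $\psi(g)$ a suitable multiple of $e^{-\sqrt g}$.

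An aware MU can couple each conditional law maximally with a fair bit, so $\sA\le\eta$. Apply Theorem~\ref{thm:upper} with $r$ slightly above $\log2$.

(b) Choose $t\in(0,1/26)$ so small that $2\Hb(2t)<\log2$ and
\begin{equation*}
\chi_t\triangleq1-\frac{\alpha+\Hb(t)}{\log2-2\Hb(2t)}>\max\{0,\chi-\delta\}.
\end{equation*}
Set $s^*=t^2$, $K=\lceil(\log n)/(\log2-2\Hb(2t))\rceil$ and $a=\eta\varrho^K$. Then $\Gamma\triangleq a^2ne^{-K\Hb(t)}=\Theta(n^{\chi_t})$.

Draw independent fair signs $\sigma_u$, $u\in\cX^K$, and let $\nu_\sigma(x|u)=(1+a\sigma_ux)/2$. This context-dependent bias is of the kind used in \cite{kirchenbauer}, and $\nu_\sigma\in\mathcal W(\varrho,\eta)$. At a total variation cost of at most $Ka=o(1)$, we may make the first $K$ symbols uniform.

Fix a feasible policy $\rho$. For $K<i\le n$, write $U_i=X_{i-K}^{i-1}$ and $V_i=Y_{i-K}^{i-1}$. Let $\hat\sigma_u=Y_i$ for the first $i$ such that $V_i$ is within Hamming distance $tK$ of $u$. Let $\hat\sigma_u=0$ if there is no such $i$. At most $ne^{K\Hb(t)}$ of these values are nonzero. Define
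\begin{equation*}
T=\sum_u\sigma_u\hat\sigma_u,\qquad\cA_\sigma=\{y^n:T\ge an/4\}.
\end{equation*}
Let $Q$ be the output law under i.i.d.\ fair bits. Hoeffding's inequality, applied for each fixed $y^n$, gives $\E[Q(\cA_\sigma)]\le e^{-\Gamma/32}$.

Now let the data come from $\nu_\sigma$. Call $i$ \emph{isolated} if $U_i$ is at distance more than $2tK$ from every $U_j$ with $j\ne i$. Given the pattern of disagreements between two windows, each symbol of the later window is determined by earlier symbols. Hence $i$ fails to be isolated with probability at most $ne^{K\Hb(2t)}((1+a)/2)^K=o(1)$.

Call $i$ \emph{good} if it is isolated and $\hat\sigma_{U_i}=X_i$. Let $L$ be the Hamming distance between $X^n$ and $Y^n$. At most $L$ indices have $Y_i\ne X_i$, and at most $L/t$ indices $j$ have $V_j$ farther than $tK$ from $U_j$. Only an index $j$ of the latter kind can have $V_j$ within $tK$ of an isolated $U_i$ with $i\ne j$, and it can do so for at most one such $i$. Thus at most $3L/t$ isolated indices are not good. By Markov's inequality, with probability at least $1-12t-o(1)$, at most $n/4+o(n)$ indices are not good.

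Given $(X^n,Y^n)$, the signs $\sigma_u$ are independent with means $\tanh(S_u\operatorname{artanh}a)$, where $S_u=\sum_{i:U_i=u}X_i$. This mean equals $aS_u$ when $|S_u|=1$, and its modulus is always at most $a|S_u|$. On the event just described,
\begin{equation*}
\E[T|X^n,Y^n]\ge an\big(\tfrac12-o(1)\big),\qquad\operatorname{Var}(T|X^n,Y^n)\le ne^{K\Hb(t)}=\frac{a^2n^2}\Gamma.
\end{equation*}
Chebyshev's inequality gives $\E[\nu_\sigma\rho(\cA_\sigma)]\ge1-12t-o(1)$. Some $\sigma$ therefore satisfies both $\nu_\sigma\rho(\cA_\sigma)\ge1/2$ and $Q(\cA_\sigma)\le e^{-\Gamma/64}$. By (\ref{eq:test}), the leakage is at least $\Gamma/128-\log2$.
\end{IEEEproof}

\section{Conclusions}
We have determined the growth exponent of the optimal leakage for an MU that knows its source only approximately. The result covers small neighborhoods of regular nominal sources in the class (\ref{eq:class}), and every distortion budget strictly between the hypothesis-aware level and the constant-output level. When the memory decay rate $\alpha$ exceeds the entropy rate $h$, one online policy reduces every test asymptotically to guessing. When $\alpha<h$, the exponent is $1-\alpha/h$, and neither foresight nor a larger budget in this range lowers it.

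Some cases remain open. We have not determined whether the leakage is bounded at $\alpha=h$, or its exact decay rate for $\alpha>h$. Theorem~\ref{thm:lower} uses the assumption that $\psi$ is subexponential. Under a fixed exponential mixing rate, our lower bound covers only the small-distortion binary case of Theorem~\ref{thm:binary}. Finally, our policy modifies reported data. For the smart meter model of \cite{li} with the physical constraint $Y_i\le X_i$, the lower bound still applies, but we have not constructed a matching policy.

\appendix[Proof of Lemma \ref{lem:source}]
\begin{IEEEproof}
\emph{Sparse dictionaries.} Call $\cD$ sparse if every string $z$ with $0\le|z|\le K$ is contained in at most
\begin{equation*}
K^2\max\{1,\ell Me^{-h|z|+cK}\}
\end{equation*}
of its words. For each $z$, this number of words is a sum of independent indicators. By (\ref{eq:typical}), its mean is at most $\ell Me^{-h|z|+cK}$. The Chernoff bound and a union bound show that $\cD$ fails to be sparse with probability at most $2|\cX|^K(e/K^2)^{K^2}=o(1)$.

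Fix a sparse $\cD$ and write $\nu=\nu_\cD$. For $0\le t\le K$, the number of elements of $\cF$ with a given prefix of length $K-t$ is at most
\begin{equation}
\ell^2K^2\max\{1,e^{ht-(\alpha+2c)K}\}.
\label{eq:prefix}
\end{equation}
Taking $t=K$ and using (\ref{eq:typical}) gives
\begin{equation}
\mu^K(\cF)\le\ell^2K^2e^{-(\alpha+c)K}.
\label{eq:muF}
\end{equation}

\emph{Escape from $\cF$.} Let $U_t$ denote the last $K$ symbols after $t$ steps, starting from an arbitrary $U_0$. Put $R=\lfloor\alpha K/(2h)\rfloor$, so that $2R\le K$. For $R\le t\le2R$, the bound (\ref{eq:prefix}) leaves at most $\ell^2K^2$ possible values of $U_t$ in $\cF$. Under $\nu$, therefore,
\begin{equation}
\Pr(U_t\in\cF)\le\ell^2K^2(1-\theta\lambda)^R,\qquad R\le t\le2R.
\label{eq:escape}
\end{equation}
Next consider the chain $\mu$ from an arbitrary start. Let $t\ge R$ and $t'=\min\{t,K\}$. By (\ref{eq:typical}), each possible value of $U_t$ in $\cF$ has probability at most $Be^{-ht'+cK}$. By (\ref{eq:prefix}), under $\mu$,
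\begin{equation}
\Pr(U_t\in\cF)\le B\ell^2K^2\max\{e^{-hR+cK},e^{-(\alpha+c)K}\},\qquad t\ge R.
\label{eq:return}
\end{equation}
Both bounds are exponentially small in $K$, since $c<\alpha/4$.

At time $R$, start a $\mu$-chain from $U_R$. Couple it to agree with the $\nu$-chain until their next visit to $\cF$. A first visit during $[R,2R]$ is controlled by (\ref{eq:escape}), and a later first visit by (\ref{eq:return}). By time $2K$, the $\mu$-chain has forgotten its start up to an exponentially small error. Hence there is $\kappa>0$ such that, for large $n$ and every $U_0$:
\begin{enumerate}
\item[i)] with probability at least $1-e^{-\kappa K}$, we have $U_t\notin\cF$ for all $K\le t\le\ell+10K$;
\item[ii)] the law of the symbols produced at steps $2K+1,\dots,\ell+10K$ is within $e^{-\kappa K}$ of $\mu^{\ell+8K}$.
\end{enumerate}

\emph{Parts (a) and (b).} Averaging ii) over the stationary law of $U_0$ gives (a). By ii), any two rows of the $3K$-step transition matrix of $\{U_t\}$ are within $2e^{-\kappa K}$. Thus $\beta_g(\nu)\le(2e^{-\kappa K})^{\lfloor g/(3K)\rfloor}$, which gives (b).

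\emph{Part (c).} In the stationary chain, call $t$ an entry time if $U_t\in\cF$ and $U_{t-K},\dots,U_{t-1}\notin\cF$. All symbols of $U_t$ are then generated by the transitions of $\mu$. A given time is therefore an entry time with probability at most $B\mu^K(\cF)$.

By i), from any state, the next $2K$ states contain $K$ consecutive states outside $\cF$ with probability at least $1/2$. If $U_0\in\cF$, there is almost surely a most recent entry time $-i\le0$, and no such run occurs between times $-i$ and $0$. By the Markov property,
\begin{equation*}
\nu^K(\cF)\le B\mu^K(\cF)\sum_{i\ge0}2^{-\lfloor i/(2K)\rfloor}=4KB\mu^K(\cF).
\end{equation*}
Now (\ref{eq:muF}) gives (c).

\emph{Part (d).} For $k\ge K$ we have $\Delta_k(\nu)=0$. For $k_0\le k<K$, use $\mu$ as an order-$k$ predictor. By (c),
\begin{equation*}
\Delta_k(\nu)\le\sum_u\nu^K(u)\D\big(\nu(\cdot|u)\|\mu(\cdot|u)\big)\le\nu^K(\cF)\log\frac1\lambda=o(e^{-\alpha K}),
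\end{equation*}
which is below $Ce^{-\alpha k}$ for large $n$. For the finitely many $k<k_0$, part (a) gives
\begin{equation*}
\Delta_k(\nu)=\Ent_k(\nu)-\Ent_{k_0}(\nu)+\Delta_{k_0}(\nu)\longrightarrow\Delta_k(\mu)<Ce^{-\alpha k}.
\end{equation*}

It remains to check the mixing bound. For $g\ge3K$, it follows from (b) because $\psi$ is subexponential. Let $g<3K$. For an order-$K$ chain, $\beta_g$ is the distance between the joint law of $(X_{-K+1}^0,X_{g+1}^{g+K})$ and the product of its marginals. Part (a) thus gives $\beta_g(\nu)\le\beta_g(\mu)+3e^{-\kappa K}$. The coefficients of $\mu$ decay exponentially and lie strictly below $\psi$. Hence there is $q<1$ with $\beta_g(\mu)\le q\psi(g)$ for all $g$. For large $n$ we also have $3e^{-\kappa K}\le(1-q)\psi(3K)\le(1-q)\psi(g)$. Therefore $\beta_g(\nu)\le\psi(g)$, and $\nu\in\cM$.
\end{IEEEproof}

\end{document}
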